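# A Logarithmic Barrier for Polynomial Chaos and Separated Approximations of Nonconvex Semilinear Elliptic Problems with Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear elliptic equation with random data can be treated by minimizing its expected energy over a finite stochastic expansion. We study how long such an expansion must be. The domain is smooth and bounded, the potential is smooth and obeys mild growth conditions, and the source and the logarithm of the diffusion coefficient are independent Gaussian fields of finite smoothness, such as Matérn fields. For every nonconvex potential in this class, including the double well and $-\cos u$, the best $N$-term mean square error for the global minimizer lies between two negative powers of $\log N$. The lower bound holds for all sums of $N$ products of a function of the coefficient and a function of the source. It also holds for $N$-term Hermite expansions in every linear Gaussian parametrization of the data. For convex potentials the error decays faster than every power of $\log N$.

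## 1. Introduction

Many models of heterogeneous materials select the observed state as the minimizer of an energy with random coefficients. The energy is often nonconvex, because the material has several phases. A basic example is

$$
E_\xi(v)=\int_D \tfrac12 e^{b}|\nabla v|^2+F(v)-gv\,dx,\qquad \xi=(b,g),\tag{1.1}
$$

where the diffusion coefficient $\kappa=e^b$ and the source $g$ are random fields.

Wang and Knap [1] proposed to compute the random minimizer by applying stochastic gradient descent (SGD) to the expected energy over a polynomial chaos (PC) space. Their convergence theorem assumes a strongly convex $F$, while both of their nonlinear experiments use $F'(u)=\sin u$. They identify the size of the approximation space as a main weakness and suggest more advanced optimizers. This raises a question that comes before the choice of optimizer: can a stochastic expansion of moderate length represent the minimizer of a nonconvex energy?

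Earlier work falls into three groups.

- **Dimension-independent algebraic rates.** These are known for linear problems with affine [2] and lognormal [3, 4, 5] coefficients. Analytic parameter dependence is also known for uniformly elliptic semilinear problems under monotonicity or smallness conditions [6, 7]. Bifurcation branches of a random Allen–Cahn equation are approximated in [8].
- **Methods for problems on which global polynomials perform poorly.** Examples are multi-element PC [9], multiwavelets [10], separated representations [11] and rotations of the Gaussian variables [12].
- **Results on slow convergence.** These concern worst cases over large classes of operators [13, 14], or explicit functions such as ridge functions [15]. They do not decide the question for a given equation.

We answer the question for smooth potentials with mild growth conditions and for independent Gaussian fields $b,g$ of finite smoothness (Assumptions 1 and 2). Suppose that $F$ is not convex.

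1. Every approximation of the minimizer of the form $\sum_{i\le N}v_i(x)A_i(\kappa)B_i(g)$ has root mean square error at least $c(\log N)^{-\sigma}$. The square integrable factors $A_i,B_i$ are arbitrary (Theorem 4.4). A bound of the same type holds for the excess energy (Corollary 4.5).
2. A bound of this type holds for $N$-term Hermite expansions in every linear Gaussian parametrization, including those that mix $b$ and $g$ (Theorem 5.2).
3. Total degree Hermite chaos in suitable variables attains an error $C(\log N)^{-c}$ (Theorem 3.3).

Thus the number of terms needed for a small error $\varepsilon$ lies between $\exp(\varepsilon^{-c})$ and $\exp(\varepsilon^{-C})$. For convex $F$, Theorem 3.3 gives a rate faster than every power of $\log N$. The barrier is therefore present exactly when convexity fails.

The minimizer of a nonconvex energy jumps when two phases exchange stability, but a jump alone does not explain the barrier. The indicator of a half-space has algebraically convergent separated approximations, and a rotation makes it a function of one variable. The obstruction is the curvature of the transition surface. We show that the differential equation couples $n$ small perturbations of $\kappa$ to $n$ small perturbations of $g$ through their inner product. A Fourier transform across the surface then produces a Hadamard matrix of size $2^n$.

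Several tools come from elsewhere. Comparing minimizers through their maximum and minimum is classical; see [16] for random double-well energies. Noise sensitivity is used to bound Hermite tails in [17]. Hadamard matrices are the standard hard instance for rank bounds in communication complexity [18], and random partitions of the variables appear in [19].

Section 2 states the model. Section 3 constructs the random minimizer and proves the upper bounds. Section 4 treats separated approximations, and Section 5 treats arbitrary Gaussian parametrizations.

## 2. Model problem

Let $D\subset\mathbb R^d$, $d\ge1$, be bounded, open and connected, with smooth boundary. Let $V=H_0^1(D)$, and write $\|\cdot\|_q$ for the norm of $L^q(D)$. Fix $\gamma\in(0,1)$ and let $X$ be the closure of $C^\infty(\bar D)$ in $C^\gamma(\bar D)$. The data $\xi=(b,g)$ belong to $X^2$, with norm $\|\xi\|=\max(\|b\|_X,\|g\|_X)$. With $F(t)=\int_0^tf$, the Euler–Lagrange equation of (1.1) is

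$$
-\nabla\cdot(e^b\nabla u)+f(u)=g\ \text{ in }D,\qquad u=0\ \text{ on }\partial D.\tag{2.1}
$$

The word *minimizer* always means global minimizer.

**Assumption 1.** The function $f$ is smooth, and $f$ and each of its derivatives grow at most polynomially. The functions $f'(t)$ and $f(t)\operatorname{sign}t$ are bounded from below.

Examples are $\sin t$ and all polynomials of odd degree with positive leading coefficient.

**Assumption 2.** The fields $b$ and $g$ are independent Gaussian random elements of $X$. For some integer $r\ge1$, the space $C^r(\bar D)$ embeds continuously in both Cameron–Martin spaces.

This holds for restrictions to $\bar D$ of Matérn fields with smooth means and any positive variances, correlation lengths and smoothness parameters, provided $\gamma$ is small enough.

We recall some facts from [20]. By Fernique's theorem, $e^{C\|\xi\|}$ is integrable for every $C$. The Cameron–Martin space $\mathcal H$ of $\xi$ is dense in $X^2$, so every ball has positive probability. Each $h\in\mathcal H$ determines linearly a centered Gaussian variable $\hat h$ of variance $\|h\|_{\mathcal H}^2$, and

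$$
\mathbb E\,Q(\xi)=\mathbb E\big\{Q(\xi+h)\,e^{-\hat h-\|h\|_{\mathcal H}^2/2}\big\}.
$$

Consequently, if $Q\ge0$, $\|h\|_{\mathcal H}\le M$, and $|\hat h|\le M$ on an event $\mathcal A$, then

$$
\mathbb E\{1_{\mathcal A}\,Q(\xi+h)\}\le e^{M+M^2/2}\,\mathbb E\,Q(\xi).\tag{2.2}
$$

The direction $\iota=(0,1)\in\mathcal H$ adds a constant to the source.

A *germ* is a sequence $\mathbf Y=(Y_j)$ of independent standard normal variables such that

$$
\xi=\mathbb E\xi+\sum_jY_j\zeta_j
$$

almost surely in $X^2$, with deterministic $\zeta_j\in X^2$. Karhunen–Loève expansions, wavelet expansions, redundant frames and their rotations are all of this form. The shift of $\xi$ by $h\in\mathcal H$ is induced by the shift of $\mathbf Y$ by $(\mathbb E\{\hat hY_j\})_j$. With this convention, (2.2) also holds for functions of $\mathbf Y$.

Let $\Psi_\nu(\mathbf Y)$ be the orthonormal Hermite polynomials. We write $|\nu|$ for the degree of $\Psi_\nu$ and $|\nu|_0$ for the number of variables it involves.

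A random variable has *separation rank at most $N$* if it equals $\sum_{i\le N}A_i(b)B_i(g)$ with square integrable factors.

Constants $c,C>0$ may depend on $D$, $f$, $\gamma$, $r$, the law of $\xi$ and the compact set $D_0$ fixed in Section 4. They never depend on the germ or on the number of terms.

## 3. Direct method and polynomial chaos approximation

### 3.1. The random minimizer

**Lemma 3.1.** *Under Assumption 1, $E_\xi$ has a minimizer in $V$ for every $\xi\in X^2$. Each minimizer solves (2.1) and satisfies*

$$
\|u\|_V+\|u\|_\infty\le e^{C(1+\|\xi\|_\infty)}.
$$

*Minimizers are uniformly bounded in $C^{1,\gamma}(\bar D)$ for $\xi$ in a bounded subset of $X^2$. If $\xi_n\to\xi$ in $X^2$, any sequence of minimizers for $\xi_n$ has a subsequence that converges in $C^{1,\gamma/2}(\bar D)$ to a minimizer for $\xi$.*

*Proof.* Since $F(t)\ge-C|t|$, the energy is coercive. It is weakly lower semicontinuous by Rellich's theorem and Fatou's lemma, so a minimizer $u$ exists. Put $R=1+\|\xi\|_\infty$. Comparison with $0$ gives the bound in $V$. Comparison with $\min(u,s)$, $s\ge0$, gives

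$$
e^{-R}\|\nabla(u-s)_+\|_2^2\le CR\,\|(u-s)_+\|_1 .
$$

Stampacchia's iteration [22, Chapter II, Appendix B] yields $u\le e^{CR}$, and the lower bound is symmetric. Bounded variations now give (2.1), and the $C^{1,\gamma}$ bound follows from the Schauder theory in [21, §8.11]. For the last assertion, apply the Arzelà–Ascoli theorem and pass to the limit in $E_{\xi_n}(u_n)\le E_{\xi_n}(v)$, where $v$ minimizes $E_\xi$. ∎

Call a solution $u$ *nondegenerate* if $-\nabla\cdot(e^b\nabla\,\cdot\,)+f'(u)$ has trivial kernel in $V$. For $0<\gamma'\le\gamma$, the map

$$
(\xi,u)\mapsto(-\Delta)^{-1}\big(-\nabla\cdot(e^b\nabla u)+f(u)-g\big)
$$

is smooth from $(C^{\gamma'})^2\times(C^{1,\gamma'}\cap V)$ to $C^{1,\gamma'}\cap V$. At a nondegenerate solution its derivative in $u$ is invertible, by Schauder theory and the Fredholm alternative. Such a solution therefore extends to a locally unique smooth branch.

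**Theorem 3.2.** *Under Assumptions 1 and 2, $E_\xi$ almost surely has a unique minimizer $u=u(\xi)$. Let $J(v)=\mathbb E\,E_\xi(v)$. For every $V$-valued random variable $v$ and every $z\in(0,1]$,*

$$
\mathbb E\|v-u\|_1\le Cz+\frac{J(v)-J(u)}{z}.\tag{3.1}
$$

*Proof.* Let $m(\xi)$ be the largest value of $\int_Du$ among the minimizers of $E_\xi$. By Lemma 3.1 it is attained, upper semicontinuous and square integrable.

Fix $\xi$, any minimizer $u$, and $v\in V$. Let $u^{z}$ attain $m(\xi+z\iota)$. Since $u^z$ minimizes $E_\xi(\cdot)-z\int_D\cdot\,$ and $E_\xi(u^z)\ge E_\xi(u)$, we have

$$
z\Big(\int_D u\vee v-m(\xi+z\iota)\Big)\le E_\xi(u\vee v)-E_\xi(u).
$$

In the same way,

$$
z\Big(m(\xi-z\iota)-\int_D u\wedge v\Big)\le E_\xi(u\wedge v)-E_\xi(u).
$$

Add these inequalities and use $E_\xi(u\vee v)+E_\xi(u\wedge v)=E_\xi(u)+E_\xi(v)$. This gives

$$
\|v-u\|_1\le m(\xi+z\iota)-m(\xi-z\iota)+\frac{E_\xi(v)-E_\xi(u)}z.\tag{3.2}
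$$

By the Cameron–Martin formula,

$$
\mathbb E\{m(\xi+z\iota)-m(\xi-z\iota)\}=2e^{-z^2\|\iota\|_{\mathcal H}^2/2}\,\mathbb E\{m(\xi)\sinh(z\hat\iota)\}\le Cz .
$$

The $L^1$ diameter of the set of minimizers is upper semicontinuous in $\xi$. By (3.2) its expectation is at most $Cz$ for every $z$, so it vanishes almost surely. On the set where it vanishes, $u(\xi)$ is continuous by Lemma 3.1, and hence measurable. Taking expectations in (3.2) proves (3.1). ∎

### 3.2. Upper bounds

**Theorem 3.3.** *Under Assumptions 1 and 2 there is a germ, each variable of which depends only on $b$ or only on $g$, with the following property. For every $N\ge2$ there is a total degree Hermite expansion $u_N$, with at most $N$ terms and coefficients in $V$, such that*

$$
\mathbb E\|u-u_N\|_V^2\le C(\log N)^{-c}.
$$

*If $F$ is convex, one can achieve $C_q(\log N)^{-q}$ for every $q$.*

*Proof. Step 1: sensitivity to noise.* Let $\xi'=(b',g')$ have the same law as $\xi$, and put $\varrho^2=\mathbb E\|\xi-\xi'\|_\infty^2$ and $u'=u(\xi')$. We claim that

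$$
\mathbb E\|u-u'\|_V^2\le C\varrho^{1/4}.\tag{3.3}
$$

We may assume $0<\varrho\le1$. Let $\Theta$ denote quantities of the form $e^{C(1+\|\xi\|+\|\xi'\|)}$. By minimality of $u'$ and Lemma 3.1,

$$
E_\xi(u')-E_\xi(u)\le(E_\xi-E_{\xi'})(u')-(E_\xi-E_{\xi'})(u)\le\Theta\|\xi-\xi'\|_\infty .
$$

Hence (3.1), with $z=\varrho^{1/2}$, gives $\mathbb E\|u-u'\|_1\le C\varrho^{1/2}$. Testing the difference of the two equations with $u-u'$ gives

$$
\|u-u'\|_V^2\le\Theta\big(\|\xi-\xi'\|_\infty+\|u-u'\|_1\big).
$$

We also have $\|u-u'\|_V^2\le\Theta$. The geometric mean of these two bounds and the Cauchy–Schwarz inequality prove (3.3).

*Step 2: truncation.* Choose nested $2^{-m}$-nets of $\bar D$, of cardinality comparable to $2^{dm}$. Orthonormalize the centered values of $b$ and $g$ at their points, net by net. By martingale convergence this produces a germ, and by independence each variable depends on one field only. The first $K_m\asymp2^{dm}$ variables determine $\xi$ on the $m$th net. Write $u=\sum u_\nu\Psi_\nu$.

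First obtain $\xi'$ by resampling all later variables. Then $\xi'=\xi$ on the net, so $\varrho\le C2^{-\gamma m}$ and

$$
\mathbb E\big\|u-\mathbb E\{u\mid Y_1,\dots,Y_{K_m}\}\big\|_V^2=\tfrac12\mathbb E\|u-u'\|_V^2\le C2^{-\gamma m/4}.
$$

Next obtain $\xi'$ from $e^{-1/p}\mathbf Y+(1-e^{-2/p})^{1/2}\mathbf Y'$, where $\mathbf Y'$ is an independent copy of $\mathbf Y$. Then $\varrho\le Cp^{-1/2}$, and Mehler's formula gives

$$
\sum_{|\nu|>p}\|u_\nu\|_V^2\le2\sum_\nu(1-e^{-|\nu|/p})\|u_\nu\|_V^2=\mathbb E\|u-u'\|_V^2\le Cp^{-1/8}.
$$

There are at most $4^{K_m}$ Hermite polynomials of degree at most $p=K_m$ in $K_m$ variables. This proves the first assertion.

*Step 3: convex potentials.* Now $f'\ge0$, so $u$ is the unique bounded solution, is nondegenerate, and depends smoothly on $\xi$. Put $R=1+\|\xi\|$. If $w\in V$ solves $-\nabla\cdot(e^b\nabla w)+aw=\nabla\cdot G+h$ with bounded $a\ge0$, then

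$$
\|w\|_{C^{1,\gamma}}\le e^{CR}(1+\|a\|_\infty)\big(\|G\|_{C^\gamma}+\|h\|_\infty\big).
$$

To see this, bound $\|w\|_\infty$ by Stampacchia's iteration and move $aw$ to the right side. Then apply the local estimates of [21, §8.11] on balls of radius $cR^{-1/\gamma}$. After rescaling and dividing by the value of $e^b$ at the center, their constants are independent of $\xi$.

Apply this estimate to (2.1) and, inductively, to its derivatives in $\xi$. It gives $\|D^qu(\xi)\|\le e^{C_qR}$ for each integer $q$. Let $\xi_1,\dots,\xi_q$ be independent centered copies of $\xi$. Gaussian integration by parts gives

$$
\sum_\nu|\nu|(|\nu|-1)\cdots(|\nu|-q+1)\|u_\nu\|_V^2=\mathbb E\big\|D^qu(\xi)[\xi_1,\dots,\xi_q]\big\|_V^2<\infty .
$$

The terms of degree above $p$ therefore contribute at most $C_qp^{-q}$. Take $m=p$. The number of terms is at most $(K_p+1)^p\le e^{Cp^2}$, and $q$ is arbitrary. ∎

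## 4. Separated approximations of nonconvex problems

From now on Assumptions 1 and 2 hold and $F$ is not convex. Three lemmas lead to the main theorem.

### 4.1. Coexistence of two phases

**Lemma 4.1.** *There are smooth data $\xi^*$ for which $E_{\xi^*}$ has exactly two minimizers. Both are nondegenerate, and they satisfy $u_-<u_+$ in $D$.*

*Proof. Step 1: a scalar problem.* For $0<\mu<-\inf f'$, consider

$$
G_z(t)=F(t)+\tfrac12\mu t^2-zt .
$$

The function $G_0$ is superlinear and not convex. Hence $G_{z_0}$ has at least two minimizers for some $z_0$. Two exceptional cases can be avoided.

- Each minimizer $t$ gives a supergradient $(t^2/2,-t)$ of the concave function $(\mu,z)\mapsto\min G_z$. Three minimizers give a superdifferential with nonempty interior. These interiors are disjoint for distinct $(\mu,z)$, so this occurs for only countably many $\mu$.
- If $G_z''(t)=0$ at a minimizer, then also $G_z'''(t)=0$, and $-\mu$ is a critical value of $f'$. By Sard's theorem such $\mu$ form a null set.

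We can thus fix $\mu$ and $z_0$ such that $G_{z_0}$ has exactly two minimizers $t_-<t_+$, with $\mu+f'(t_\pm)>0$.

*Step 2: the coefficient.* Let $D_\epsilon=\{x\in D:\operatorname{dist}(x,\partial D)>2\epsilon\}$. Choose a smooth $\kappa_\epsilon\ge\epsilon$ that equals $\epsilon$ within distance $\epsilon$ of $\partial D$ and equals $1/\epsilon$ on $D_\epsilon$. Put $q_\epsilon(v)=\int_D\kappa_\epsilon|\nabla v|^2$.

For $v\in V$, let $a$ be its mean over $D_\epsilon$. Integration along boundary normals and Poincaré's inequality give

$$
\|v\|^2_{L^2(\partial D_\epsilon)}\le Cq_\epsilon(v),\qquad \|v\|^2_{L^2(D\setminus D_\epsilon)}+\|v-a\|^2_{H^1(D_\epsilon)}\le C\epsilon\, q_\epsilon(v).
$$

The Poincaré and trace constants of $D_\epsilon$ are uniform for small $\epsilon$. The trace inequality therefore gives $a^2\le Cq_\epsilon(v)$.

Let $\bar v$ be the mean of $v$ over $D$. It follows that $\|v-\bar v\|_2^2\le C\epsilon q_\epsilon(v)$ and $\bar v^2\le Cq_\epsilon(v)$. The function $\min(1,\operatorname{dist}(\cdot,\partial D)/\epsilon)$ shows that $\min_{\bar v=1}q_\epsilon(v)$ is also bounded above. After multiplying $\kappa_\epsilon$ by a constant in $[c,C]$, we have

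$$
\|v-\bar v\|_2^2\le C\epsilon\,q_\epsilon(v),\qquad \min_{\bar v=1}q_\epsilon(v)=\mu|D|.\tag{4.1}
$$

*Step 3: two minimizers.* Let $z_\epsilon\to z$, and let $v_\epsilon$ be minimizers for the data $(\log\kappa_\epsilon,z_\epsilon)$. Their energies are at most zero, so $q_\epsilon(v_\epsilon)$ is bounded. By (4.1), a subsequence converges in $L^2$ to a constant $t$. By (4.1) and Fatou's lemma, the lower limit of the energies is at least $|D|G_z(t)$.

The function attaining the minimum in (4.1) converges to $1$ in $L^2$. Truncate it to $[0,1]$ and multiply it by any $t'\in\mathbb R$. The resulting energy is at most $|D|G_z(t')+o(1)$. Hence $t$ minimizes $G_z$.

The means of the minimizers are nondecreasing in the constant source, because the minimal energy is concave in it. Now let $z_\epsilon$ be the infimum of the constant sources for which some minimizer has mean at least $t_0=(t_-+t_+)/2$. The minimizers of $G_z$ are at least $t_+$ for $z>z_0$ and at most $t_-$ for $z<z_0$. Thus $z_\epsilon\to z_0$.

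By Lemma 3.1, at $z_\epsilon$ there are minimizers with mean at least $t_0$ and with mean at most $t_0$. All minimizers at $z_\epsilon$ are within $o(1)$ of $t_-$ or $t_+$ in $L^2$. So both kinds occur.

*Step 4: uniqueness and nondegeneracy of each kind.* Suppose that, along a sequence $\epsilon\to0$, there is either a degenerate minimizer near $t_\pm$ or a pair of distinct minimizers near the same $t_\pm$. Let $\psi_\epsilon$ be a kernel element, or the difference of the pair, normalized in $L^2$. Then

$$
q_\epsilon(\psi_\epsilon)+\int_Da_\epsilon\psi_\epsilon^2=0,
$$

where $a_\epsilon\ge\inf f'$ and $a_\epsilon\to f'(t_\pm)$ in measure. Hence $q_\epsilon(\psi_\epsilon)$ is bounded, and a subsequence of $\psi_\epsilon$ converges in $L^2$ to a constant. Now (4.1) and Fatou's lemma give $\mu+f'(t_\pm)\le0$, a contradiction.

Take $\xi^*=(\log\kappa_\epsilon,z_\epsilon)$ with $\epsilon$ small. The maximum and minimum of the two minimizers are again minimizers, so $u_-\le u_+$. Their difference solves a linear equation with bounded coefficients, and Harnack's inequality makes it positive in $D$. ∎

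### 4.2. The transition surface

Fix a compact set $D_0\subset D$, and let $\mathcal B(\rho)$ be the ball of radius $\rho$ about $\xi^*$ in $X^2$. Extend $u_\pm$ to smooth branches from $(C^{\gamma/2})^2$ to $C^{1,\gamma/2}$, and set

$$
w(\xi)=u_+(\xi)-u_-(\xi),\qquad \Phi(\xi)=E_\xi(u_-(\xi))-E_\xi(u_+(\xi)).
$$

Since $u_\pm$ are critical points,

$$
D\Phi(\xi)[(0,h)]=\int_Dh\,w(\xi).\tag{4.2}
$$

The function $w(\xi^*)$ is positive in $D$ and vanishes on $\partial D$. Hence $\partial_1w(x_0,\xi^*)\ne0$ at some $x_0\in D$.

By Lemma 3.1 and continuity, we can fix $\rho>0$ so that the following hold on $\mathcal N=\mathcal B(\rho)$.

- Every minimizer is $u_+(\xi)$ or $u_-(\xi)$. Thus $u=u_+$ where $\Phi>0$, and $u=u_-$ where $\Phi<0$.
- The first three derivatives of the branches are bounded in the norms above.
- We have $w\ge c$ on $D_0$, $\int_Dw\ge c$, and $|\partial_1w(x_0)|\ge c$.

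By (4.2), $\Phi$ increases at rate at least $c$ in the direction $\iota$. For a small $\rho_1\le\rho/12$, the equation

$$
\Phi(\xi+\tau(\xi)\iota)=0
$$

therefore defines a smooth function $\tau$ on $\mathcal B(3\rho_1)$, with $|\tau|\le\rho/8$. It is the constant that must be added to the source to reach the transition. Its first three derivatives are bounded with respect to the $C^{\gamma/2}$ norm. Write $\pi(\xi)=\xi+\tau(\xi)\iota$.

The next lemma recovers $\tau$ from the minimizer by a linear operation. Fix $\chi\in C_c^\infty(-\rho/2,\rho/2)$ with $\chi=1$ on $[-\rho/4,\rho/4]$, and define

$$
T_\lambda Q(\xi)=\mathrm i\lambda\int\chi(z)e^{-\mathrm i\lambda z}Q(\xi+z\iota)\,dz .
$$

By the Cauchy–Schwarz inequality,

$$
|T_\lambda Q(\xi)|^2\le C\lambda^2\int_{|z|<\rho/2}|Q(\xi+z\iota)|^2\,dz.\tag{4.3}
$$

**Lemma 4.2.** *Let $x\in D_0$ and $U(\xi)=u(x,\xi)$. Uniformly in $x$, $\xi\in\mathcal B(3\rho_1)$ and $\lambda\ge1$,*

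$$
T_\lambda U(\xi)=a(\xi)e^{-\mathrm i\lambda\tau(\xi)}+O(\lambda^{-1}),
$$

*where $a(\xi)=w(x,\pi(\xi))$ is uniformly Lipschitz and takes values in $[c,C]$.*

*Proof.* The function $z\mapsto\chi(z)U(\xi+z\iota)$ has a single jump, of size $a(\xi)$, at $\tau(\xi)$. On either side its first two derivatives are bounded. Integrate by parts twice. ∎

The third lemma describes the curvature of the transition surface. Put

$$
\sigma=10+(2r+d+1)(1+6/\gamma).
$$

**Lemma 4.3.** *For every large $n$ there are $\beta_1,\dots,\beta_n\in\mathcal H$ that change only $b$, and $h_1,\dots,h_n\in\mathcal H$ that change only $g$, with the following properties. Their norms in $\mathcal H$ and in $X^2$ are at most $n^{-4}$, and uniformly on $\mathcal B(3\rho_1)$,*

$$
n^\sigma D^2\tau(\xi)[\beta_i,h_j]=\alpha(\xi)\delta_{ij}+O(n^{-3}).\tag{4.4}
$$

*Here $\alpha$ is Lipschitz, is independent of $n$, and satisfies $c\le|\alpha|\le C$.*

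*Proof.* Let $\varphi$ be smooth, radial and supported in the unit ball, with $\int(\partial_1\varphi)^2=1$. Put $\ell=n^{-1-6/\gamma}$ and $x_i=x_0+2i\ell e_1$, and define

$$
\psi_i=\varphi\Big(\frac{\cdot-x_i}{\ell}\Big),\qquad \tilde\beta_i=\ell\,\partial_1\psi_i,\qquad \tilde h_i=-\ell^{1-d}\Delta\psi_i .
$$

For large $n$ the supports lie in $D$ and do not overlap.

Evaluate $u_\pm$ and $w$ at $\pi(\xi)$, and let a dot denote the derivative of these composite maps in the direction $(\tilde\beta_i,0)$. At $\pi(\xi)$ both branches are minimizers, so Lemma 3.1 applies to them. Together with the derivative bounds, this gives

$$
\|w\|_{C^{1,\gamma}}\le C,\qquad \|\dot u_\pm\|_{C^1}\le C\|\tilde\beta_i\|_{C^{\gamma/2}}\le C\ell^{-\gamma/2}.
$$

By (4.2), $D\tau[(0,\tilde h_j)]=-\int\tilde h_jw\big/\int w$. Since $\int\nabla\psi_j=0$, we have

$$
\int\tilde h_jw=\ell^{1-d}\int\nabla\psi_j\cdot\nabla w=O(\ell^\gamma).
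$$

Differentiating the quotient therefore gives

$$
D^2\tau[(\tilde\beta_i,0),(0,\tilde h_j)]=-\frac{\int\tilde h_j\dot w}{\int w}+O(\ell^{\gamma/2}).\tag{4.5}
$$

The source cancels when the equations for $u_+$ and $u_-$ are subtracted. Differentiate the resulting equation and test it with $\psi_j$:

$$
\int e^b(\nabla\dot w+\tilde\beta_i\nabla w)\cdot\nabla\psi_j=-\int\big(f'(u_+)\dot u_+-f'(u_-)\dot u_-\big)\psi_j=O(\ell^{d-\gamma/2}).
$$

Multiply by $\ell^{1-d}$ and replace $e^b$ by $e^{b(x_j)}$. The replacement costs $O(\ell^\gamma\ell^{-\gamma/2})$. We obtain

$$
\begin{aligned}
\int\tilde h_j\dot w&=-\ell^{1-d}\int\tilde\beta_i\nabla w\cdot\nabla\psi_j+O(\ell^{\gamma/2})\\
&=-\delta_{ij}\,\partial_1w(x_0)+O\big((n\ell)^{\gamma/2}\big).
\end{aligned}
$$

The last step uses $\int\partial_1\varphi\,\nabla\varphi=e_1$.

Since $(n\ell)^{\gamma/2}=n^{-3}$, the left side of (4.5) equals $\alpha\delta_{ij}+O(n^{-3})$, with $\alpha=\partial_1w(x_0)/\int w$. Finally set

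$$
\beta_i=n^{-5}\ell^{r}(\tilde\beta_i,0),\qquad h_i=n^{-5}\ell^{r+d+1}(0,\tilde h_i).
$$

Their $C^r$ norms are $O(n^{-5})$, and the product of the two scaling factors is $n^{-\sigma}$. ∎

To average over such perturbations we use the event

$$
\mathcal A_n=\Big\{\xi\in\mathcal B(\rho_1),\ \ |\hat\iota|\le M,\ \ \sum_{i\le n}\big(|\hat\beta_i|+|\hat h_i|\big)\le1\Big\}.
$$

The sum has expectation at most $2n^{-3}$. Hence we can fix $M$ so that $\mathbb P(\mathcal A_n)\ge c$ for all large $n$.

### 4.3. The lower bound

**Theorem 4.4.** *Let Assumptions 1 and 2 hold, let $F$ be nonconvex, and let $D_0\subset D$ be compact. There are $c>0$ and a ball $\mathcal N\subset X^2$ such that, for all $N\ge2$, all $x\in D_0$ and every $P$ of separation rank at most $N$,*

$$
\mathbb E\big\{1_{\mathcal N}(\xi)\,|u(x,\xi)-P|^2\big\}\ge c\,(\log N)^{-2\sigma}.
$$

*Proof.* Take $n$ sufficiently large, with $2^{n-1}\ge N$ and $n\le C\log N$. For $\xi\in\mathcal B(\rho_1)$ and $s,t\in\{0,1\}^n$, let

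$$
\xi_{st}=\xi+\sum_is_i\beta_i+\sum_jt_jh_j .
$$

These points are within $2n^{-3}$ of $\xi$. Integrating (4.4) over the parallelogram with vertices $\xi,\xi_{s0},\xi_{0t},\xi_{st}$ gives

$$
n^\sigma\big(\tau(\xi_{st})-\tau(\xi_{s0})-\tau(\xi_{0t})+\tau(\xi)\big)=\alpha(\xi)\,s\cdot t+O(n^{-1}).
$$

Choose $\lambda=\pi n^\sigma/|\alpha(\xi)|$. By Lemma 4.2,

$$
T_\lambda U(\xi_{st})=a(\xi)\,\omega_s\,\omega_t'\,(-1)^{s\cdot t}+O(n^{-1}),\qquad |\omega_s|=|\omega'_t|=1 .
$$

The matrix $\big(\omega_s\omega'_t(-1)^{s\cdot t}\big)$ has orthogonal rows, and all $2^n$ of its singular values equal $2^{n/2}$. By the Eckart–Young theorem, its squared Frobenius distance from any matrix of rank at most $2^{n-1}$ is at least $4^n/2$.

Write $P=\sum_{i\le N}A_i(b)B_i(g)$. The coefficient of $\xi_{st}$ depends only on $s$, its source depends only on $t$, and $T_\lambda$ acts only on the source. Hence the matrix $\big(T_\lambda P(\xi_{st})\big)$ has rank at most $N$. The integrals defining it exist almost surely, by (2.2) and Fubini's theorem. For large $n$ we conclude that

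$$
4^{-n}\sum_{s,t}|T_\lambda(U-P)(\xi_{st})|^2\ge c .
$$

By (4.3),

$$
4^{-n}\sum_{s,t}\int_{|z|<\rho/2}|U-P|^2(\xi_{st}+z\iota)\,dz\ge c\,n^{-2\sigma}.
$$

All points $\xi_{st}+z\iota$ lie in $\mathcal N$. Multiply by $1_{\mathcal A_n}$ and take expectations. Inequality (2.2) applies to each shift with the same constant, so the left side becomes at most $C\,\mathbb E\{1_{\mathcal N}|U-P|^2\}$. Since $\mathbb P(\mathcal A_n)\ge c$, the theorem follows. ∎

The barrier also applies to the objective function that SGD minimizes.

**Corollary 4.5.** *Under the same assumptions, let $v=\sum_{i\le N}v_iA_i(b)B_i(g)$ with $N\ge2$, $v_i\in V$ and square integrable $A_i,B_i$. Then*

$$
J(v)-J(u)\ge c\,(\log N)^{-2(d+2)\sigma}.
$$

*Proof.* Let $\Delta=E_\xi(v)-E_\xi(u)$. We may assume $\mathbb E\Delta\le1$. On $\mathcal N$, coercivity gives $\|v-u\|_V^2\le C(1+\Delta)$. Where $\Delta\ge1$, this implies $\|v-u\|_2^2\le C\Delta$. Where $\Delta<1$, Nash's inequality implies $\|v-u\|_2^2\le C\|v-u\|_1^{2/(d+2)}$.

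By (3.1), $\mathbb E\|v-u\|_1\le C(\mathbb E\Delta)^{1/2}$. Jensen's inequality now gives

$$
\mathbb E\{1_{\mathcal N}\|v-u\|_2^2\}\le C(\mathbb E\Delta)^{1/(d+2)}.
$$

Integrate Theorem 4.4 over a set $D_0$ of positive measure. ∎

**Remark 4.6.**

1. The theorem covers every tensor product basis built on separate parametrizations of $\kappa$ and $g$, even nonlinear ones. Adaptive PC, sparse grids, multiwavelets, piecewise polynomials on boxes and canonical low-rank formats are included. The terms may be chosen differently at each point $x$.
2. The lower bound involves only the ball $\mathcal N$, on which $\kappa$ is uniformly bounded and uniformly positive. Cutting off the tails of the lognormal law outside $\mathcal N$ does not remove it.
3. The constant $c$ depends on the probability of being near a coexistence point, and it can be very small when the uncertainty is small. The exponent depends only on $d$, $\gamma$ and $r$.

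## 5. Arbitrary stochastic germs

A rotation that mixes the variables of $\kappa$ and $g$ is not covered by Theorem 4.4. We now show that it does not remove the barrier for Hermite chaos. Fix any germ. For a bounded linear functional $L$ on $X^2$, the sequence $(L\zeta_j)_j$ has squared norm $\operatorname{Var}L\xi$. Therefore

$$
\|(L\zeta_j)_j\|_{\ell^2}\le C\|L\|,\qquad |Lh|\le\|h\|_{\mathcal H}\,\|(L\zeta_j)_j\|_{\ell^2}\quad(h\in\mathcal H).\tag{5.1}
$$

Let $\mathbf v(\xi)=(D\tau(\xi)\zeta_j)_j$ be the gradient of $\tau$ with respect to the germ. We first show that it cannot be concentrated on a few coordinates.

**Lemma 5.1.** *For every large $k$ there is a partition $I_0,\dots,I_k$ of the indices of the germ such that, with probability at least $c$,*

$$
\xi\in\mathcal B(2\rho_1),\qquad|\hat\iota|\le M,\qquad \min_i\big\|\mathbf v(\xi)|_{I_i}\big\|_{\ell^2}\ge c\,k^{-4\sigma-6}.\tag{5.2}
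$$

*Proof.* Apply Lemma 4.3 with $n=16(k+1)^2$, and write $\beta_s=\sum s_l\beta_l$ for $s\in\mathbb R^n$. Fix $\xi\in\mathcal B(\rho_1)$, and define $R:\mathbb R^n\to\ell^2$ by $(Rs)_j=D^2\tau(\xi)[\beta_s,\zeta_j]$. Using $h=\sum s_lh_l$ in (5.1), we get from (4.4) that $\|Rs\|\ge cn^{-\sigma}|s|$. Thus $RR^*\ge cn^{-2\sigma}\Pi$, where $\Pi$ is the orthogonal projection onto the range of $R$.

The diagonal entries of $\Pi$ lie in $[0,1]$ and sum to $n$. Assign each index independently and uniformly to one of the $k+1$ blocks. Each sum $\sum_{j\in I_i}\Pi_{jj}$ has mean $n/(k+1)$ and variance at most its mean. By Chebyshev's inequality, all these sums are at least $1$ with probability at least $3/4$. In that case, for each $i$, some column of $R$ has norm at least $cn^{-\sigma-1/2}$ on $I_i$.

Independently choose $s$ uniformly in $[0,\delta]^n$, with $\delta=n^{-\sigma-2}$. For each $i$, condition on all entries of $s$ except the one that multiplies this column. We find

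$$
\big\|(\mathbf v(\xi)+Rs)|_{I_i}\big\|\ge c\,\delta n^{-\sigma-1}
$$

outside a set of probability $1/(4(k+1))$. By Taylor's formula and (5.1),

$$
\mathbf v(\xi+\beta_s)=\mathbf v(\xi)+Rs+O(\delta^2).
$$

Hence, with probability at least $1/2$ over the partition and $s$, the point $\xi+\beta_s$ satisfies the last condition in (5.2).

By Fubini's theorem, one deterministic partition and one $s$ succeed on a subset of $\mathcal A_n$ of probability at least $\mathbb P(\mathcal A_n)/2$. The shift by $\beta_s$ does not change $\hat\iota$, which depends only on $g$. Apply (2.2) with $Q$ the indicator of (5.2). ∎

**Theorem 5.2.** *Let Assumptions 1 and 2 hold, let $F$ be nonconvex, and let $D_0\subset D$ be compact. Put $\sigma'=8\sigma+21$. There is $c>0$ such that, for every germ, every $x\in D_0$ and every $k\ge1$,*

$$
\sum_{|\nu|_0>k}u_\nu(x)^2\ge c\,k^{-2\sigma'}.\tag{5.3}
$$

*Moreover, every linear combination $P$ of $N\ge2$ Hermite polynomials in the germ satisfies*

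$$
\mathbb E|u(x,\xi)-P|^2\ge c\,(\log N)^{-2\sigma'}.
$$

*Proof.* For (5.3), it suffices to take $k$ large and to bound $\mathbb E|U-P|^2$ from below when $P$ is a polynomial whose monomials each involve at most $k$ variables. Take the partition of Lemma 5.1, and set

$$
\vartheta=k^{-4\sigma-8},\qquad \eta=\vartheta k^{-4},\qquad \lambda=\frac{k}{\vartheta\eta}=k^{\sigma'}.
$$

Let $\mathbf Y'$ be an independent copy of $\mathbf Y$. For $\theta\in[0,\eta]^{k+1}$ define

$$
Y_j^\theta=Y_j\cos\theta_i+Y_j'\sin\theta_i,\qquad j\in I_i .
$$

For each $\theta$, the sequence $\mathbf Y^\theta$ has the law of $\mathbf Y$. Let $\xi^\theta$ be the corresponding data.

Put $\xi_i=\sum_{j\in I_i}Y_j\zeta_j$, and define $\xi_i'$ likewise from $\mathbf Y'$. Split $\hat\iota(\mathbf Y)$ and $\hat\iota(\mathbf Y')$ into block sums $\hat\iota_i$ and $\hat\iota_i'$ in the same way. By Jensen's inequality,

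$$
S=\sum_i\big(\|\xi_i\|+\|\xi_i'\|+|\hat\iota_i|+|\hat\iota_i'|\big)
$$

has expectation at most $Ck$. Given $\mathbf Y$, the variable $Z_i=D\tau(\xi)\xi_i'$ is centered Gaussian with standard deviation $\|\mathbf v(\xi)|_{I_i}\|$. When (5.2) holds, $\min_i|Z_i|<\vartheta$ has conditional probability at most $C/k$. Hence there is an event $\mathcal E$, of probability at least $c$, on which (5.2) holds, $S\le Ck$, and $\min_i|Z_i|\ge\vartheta$.

On $\mathcal E$, for all $\theta$, we have $\xi^\theta\in\mathcal B(3\rho_1)$, $|\hat\iota(\mathbf Y^\theta)|\le M+1$, and

$$
\tau(\xi^\theta)=\tau(\xi)+\sum_i\theta_iZ_i+O(\eta^2k^2).
$$

Since $\lambda\eta^2k^2=1/k$, Lemma 4.2 gives

$$
T_\lambda U(\xi^\theta)=a(\xi)e^{-\mathrm i\lambda\tau(\xi)}\prod_{i=0}^ke^{-\mathrm i\lambda\theta_iZ_i}+O(k^{-1}).
$$

Give $[0,\eta]^{k+1}$ the uniform probability measure, and let $\mathsf E_i$ denote averaging in $\theta_i$. The operator $\prod_i(I-\mathsf E_i)$ is an orthogonal projection. It annihilates $\theta\mapsto T_\lambda P(\mathbf Y^\theta)$, because each monomial of $P$ misses a block. On the other hand,

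$$
|\mathsf E_ie^{-\mathrm i\lambda\theta_iZ_i}|\le\frac2{\lambda\eta|Z_i|}\le\frac2k ,
$$

so the projection of the product of exponentials has squared norm at least $(1-4/k^2)^{k+1}\ge1/2$. On $\mathcal E$, the average of $|T_\lambda(U-P)(\mathbf Y^\theta)|^2$ over $\theta$ is therefore at least $c$.

Take expectations, and apply (4.3) and (2.2) to $\mathbf Y^\theta$ for each fixed $\theta$. This gives $c\le C\lambda^2\,\mathbb E|U-P|^2$, which proves (5.3).

For the second assertion, let $H_m$ be the normalized univariate Hermite polynomials. For $m\ge1$ the Gaussian $L^{4/3}$ norm of $H_m$ is less than $1$, since $|H_m|$ is not constant. These norms tend to zero as $m\to\infty$ [23], so their supremum $q$ over $m\ge1$ is less than $1$. Hölder's inequality and Lemma 3.1 give

$$
|u_\nu(x)|\le(\mathbb E\,U^4)^{1/4}q^{|\nu|_0}\le Cq^{|\nu|_0}.
$$

Any $N$ terms thus remove at most $CNq^{2k}$ from the sum in (5.3). Choose $k=\lceil C_1\log N\rceil$ with $C_1$ large. ∎

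## Summary and Conclusion

For the energy (1.1) under Assumptions 1 and 2, convexity of the potential decides whether stochastic expansions can converge faster than every power of $\log N$. Without convexity, the number of terms needed for accuracy $\varepsilon$ is exponential in a power of $1/\varepsilon$. This holds for all representations that separate the coefficient from the source, and for Hermite chaos in every linear Gaussian germ. The obstruction lies in the trial space, so no change of optimizer, preconditioner or sampling rule removes it.

The exponents in the upper and lower bounds do not match, and our lower bounds require both fields to be random. They do not cover tensor trains that interleave the variables of the two fields, or general neural networks. The proof does suggest an alternative. Near a coexistence point the two phases and their energies depend smoothly on the data, and only the choice between them causes the barrier. It is therefore natural to expand the phases separately and compare their energies afterward.
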